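# Reversing an unknown measurement with post-measurement states: quartic cost for two outcomes, exponential cost for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-measurement states can speed up the learning of a quantum measurement exponentially. We determine how powerful this resource is by comparing it with full coherent control, in which the unitary coupling between system and pointer can be run forwards and backwards. For minimally disturbing measurements with two outcomes, the two resources are polynomially equivalent in every learning task, at a cost independent of the dimension. In fact, the collapsing device can be converted into its reversible unitary, acting on arbitrary inputs. Given a reference state on which both outcomes have probability at least $p$, replacing $T$ reversible queries takes $\Theta(T^4/p)$ measurements. With three outcomes the equivalence fails: we construct a task that takes $O(h\log h)$ reversible queries but $\Omega(2^{h/5})$ measurements, even if their outcomes are kept coherent. For every fixed number of outcomes, the two resources nevertheless solve the same decision tasks with constant query complexity.

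## I. Introduction

A quantum measurement can be described by its outcome statistics, by the state it leaves behind, or by the unitary interaction that correlates the system with a pointer. The last description is the most useful one for algorithms. If the interaction and its inverse can be applied at will, then amplitude estimation, Hamiltonian simulation and singular value transformation all become available [1, 2]. An actual detector offers much less. Once it has produced an outcome, the environment holds a record that the experimenter cannot erase.

The corresponding gap is understood for states and channels. At constant accuracy, $\Theta(t^2)$ copies of a state $\rho$ are necessary and sufficient to implement $e^{-it\rho}$ [3, 4]. In learning tasks, copies replace a state-preparation unitary and its inverse at quadratic cost [5]. For channels, no dimension-independent replacement exists, even at Kraus rank two [6].

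For measurements, Liu, Ye, Cai and Eisert [7] showed that post-measurement states reduce the cost of estimating sharpness from $\Omega(\sqrt d)$ queries to $O(1)$, where $d$ is the dimension. Eid and Quintino [8] found advantages in single-shot discrimination. Reference [7] traces its speedup to an inverse unitary that a digital device must apply in order to return the state, and it conjectures that the collapse plays an essential role. This raises a general question. How much of the power of inverse access do post-measurement states contain?

In this work, we show that the answer depends on the number of outcomes. The following table gives the number of measurements needed to replace $T$ reversible queries at small constant error. All upper bounds are independent of $d$. All lower bounds allow entanglement, auxiliary systems and adaptivity.

| Outcomes | Task | Measurements |
|---|---|---|
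| 2 | Arbitrary circuit on an unknown input, given a reference state | $\Theta(T^4/p)$ (Theorems 1, 2) |
| 2 | Any learning task, with no promise | $O(T^6)$ (Corollary 1) |
| 3 | A particular decision task | $2^{\Omega(T/\log T)}$ (Theorem 3) |
| $L$ | Any decision task | $L^{O(T^2)}$ (Theorem 4) |

## II. Measurement learning with and without collapse

Let $\{M_i\}_{i=0}^{L-1}$ be an unknown POVM on $\mathbb C^d$. Throughout, the device follows the Lüders rule, so its measurement operators are $K_i=\sqrt{M_i}$. This covers ideal projective measurements and their standard unsharp counterparts. Define the isometry

$$V=\sum_i|i\rangle\otimes K_i .$$

**Definition 1 (Access models).**

1. A *post-measurement query* applies $\rho\mapsto\sum_i|i\rangle\langle i|\otimes K_i\rho K_i$. No controlled version is supplied.
2. A *forward query* applies $V$, controlled by a qubit. If the control is off, the outcome register is set to $|0\rangle$ and the system is untouched.
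3. A *reversible query* applies controlled $U$ or controlled $U^\dagger$. Here $U$ is a unitary on the system and a pointer with basis $\{\perp,0,\dots,L-1\}$, such that $U|\!\perp\rangle|\psi\rangle=V|\psi\rangle$. A learning protocol must succeed for every such $U$.

Each model simulates the preceding one. A *learning protocol* starts in a known state and produces a classical output. Queries are counted in the worst case, and the error of a channel is measured in the diamond norm.

We use one standard result on reversible access. The $\perp$ block of $U^\dagger(2|i\rangle\langle i|-\mathbb I)U$ is $2M_i-\mathbb I$. Hamiltonian simulation [1, 2] therefore implements $e^{-itM_i}$ to error $\delta$ with

$$O(|t|+\log(1/\delta)) \tag{1}$$

reversible queries.

For two outcomes, write $M=M_1=\sin^2\Theta$ with $0\le\Theta\le\pi/2$, so that $K_0=\cos\Theta$ and $K_1=\sin\Theta$. Let

$$G=e^{-iY\otimes\Theta},$$

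where $Y$ is the Pauli operator on the pointer states $0,1$. Exchanging $\perp$ with $0$ and then applying $G$, extended by the identity on $\perp$, gives a valid unitary $U_M$. A reversible query to $U_M$ costs one use of controlled $G^{\pm1}$. We call a known state $\sigma$ a *$p$-reference* if

$$p\le \operatorname{Tr}(\sigma M)\le1-p .$$

## III. Polynomial equivalence with two outcomes

The conversion has two ingredients. The first removes the collapse by hiding the system from the environment.

1. Measure copies of $\sigma$ and keep one post-measurement state for each outcome. These are the *decoys*.
2. Query the device $m$ times. Route the system into one query, at a time chosen in uniform superposition, and route decoys into the others.
3. Read the classical record. Relabel the superposition of the times at which outcome $i$ occurred as $|i\rangle$.

The environment learns the whole record, but it does not learn which entry belongs to the system. The result is a forward query with error $O(1/(mp))$.

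The second ingredient supplies the inverse. After a forward query, apply $-iY$ to a pointer qubit if the outcome register is $1$. Then measure the outcome register in the basis $|\pm\rangle$. The resulting operator is

$$\tfrac1{\sqrt2}(\cos\Theta\mp iY\otimes\sin\Theta)=\tfrac1{\sqrt2}\,G^{\pm1}. \tag{2}$$

Repeating this step makes the exponent of $G$ perform a simple random walk whose position is known. We stop when it reaches the desired value.

**Theorem 1 (Reversing a two-outcome measurement).** *Given a $p$-reference, any circuit with $T$ reversible queries to $U_M$ can be implemented to error $\varepsilon$, on arbitrary inputs, with*

$$O\!\left(\frac{T^4}{p\,\varepsilon^4}\right)$$

*post-measurement queries.*

The proof is in Appendix A. For learning tasks the reference is unnecessary, because the reversible protocol itself suggests a candidate. If one outcome is very rare on that candidate, the protocol cannot distinguish the device from a trivial one.

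**Corollary 1 (Equivalence for all learning tasks).** *For every learning protocol with $T$ reversible queries to a two-outcome measurement, there is a protocol with $O(T^6/\varepsilon^6)$ post-measurement queries with the following property. For every $0\le M\le\mathbb I$, its output distribution is within total variation distance $\varepsilon$ of that of the original protocol run with $U_M$.*

For two outcomes, post-measurement states and reversible access thus give superpolynomial advantages over classical outcomes in exactly the same tasks.

## IV. The quartic cost is optimal

One might expect a better construction to reach the quadratic cost known for states. Two effects combine to prevent this.

Consider implementing $e^{-itM}$. Eigenvalues that differ by $\pi/t$ must acquire opposite phases, which requires about $t^2$ measurements of the system. These measurements shift the total number of outcomes $1$ by about $t^2$. To preserve coherence between eigenspaces, this shift must be concealed by the fluctuations of the record. After $N$ queries, those fluctuations have size $\sqrt{Np}$. Appendix B turns this picture into a proof for arbitrary protocols.

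**Theorem 2 (Quartic law).** *Let $0<p\le1/2$ and $t\ge30$. Suppose that a protocol with $N$ post-measurement queries implements $e^{-itM}$ to error $10^{-4}$ for every effect $M$ on $\mathbb C^d$ with $M|0\rangle=p|0\rangle$. Then*

$$N=\Omega\!\left(\min\{t^4/p,\ \sqrt{d-1}\}\right).$$

*Hence the optimal dimension-independent cost of implementing $e^{-itM}$ to this error, given a $p$-reference, is $\Theta(t^4/p)$.*

The upper bound follows from Theorem 1 and Eq. (1). Equation (1) holds for every valid $U$, so no other choice of dilation improves the dependence on $T$ or $p$ in Theorem 1.

## V. Exponential lower bound with three outcomes

With three outcomes, the effects need not commute. Reversible access lets a learner choose which effect to evolve under at each step. Post-measurement access lets it choose only whether to measure again. We exploit this difference with a branching structure hidden in a large Hilbert space.

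Fix a depth $h$. For each word $w\in\{1,2\}^{<h}$, take a triangle of vertices $(w,k)$ with $k\in\mathbb Z_3$. For each $w\in\{1,2\}^h$, take a leaf $(w,0)$. These vertices form an orthonormal basis of a space $\mathcal T$, with root $e=(\varnothing,0)$.

Let $A$ exchange $(w,k)$ with $(wk,0)$ for $k=1,2$, and fix $e$. Let $R$ rotate every triangle and fix the leaves. Write $R=e^{2\pi iB/3}$, where $B$ is Hermitian with eigenvalues in $\{0,\pm1\}$. Set

$$M_0=\frac{\mathbb I}3+\frac A{12},\qquad M_1=\frac{\mathbb I}3+\frac B{12},\qquad M_2=\frac{\mathbb I}3-\frac{A+B}{12}. \tag{3}$$

To *mark* a leaf $v$, replace $B$ by $B+|v\rangle\langle v|$. Since $Bv=0$, all three effects are at least $\mathbb I/6$, with or without the mark.

**Definition 2 (Hidden leaf task).** A leaf $v$ is specified. The device has effects

$$M_i^W=WM_iW^\dagger+\tfrac13(\mathbb I-WW^\dagger),$$

where $W:\mathcal T\to\mathbb C^d$ is an unknown isometry with $We=|0\rangle$. Either $v$ is marked or no leaf is marked. Decide which, with success probability at least $2/3$.

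On the range of $W$, the unitaries $e^{-6\pi iM_0^W}$ and $e^{8\pi iM_1^W}$ act as $A$ and $R$, up to phases. A sequence of at most $3h$ of them takes $|0\rangle$ to $Wv$. The mark does not affect this path. On $Wv$, outcome $1$ has probability $5/12$ if the leaf is marked and $1/3$ otherwise. By Eq. (1), a constant number of repetitions solves the task with $O(h\log h)$ reversible queries.

Without the inverse, the hidden state can be neither copied nor steered. Its weight must be shared among $2^h$ leaves.

**Theorem 3 (Exponential separation).** *For every $h\ge2$, there are a dimension $d\le4^{h+1}$ and a leaf $v$ for which the hidden leaf task can be solved with $O(h\log h)$ reversible queries, but requires $\Omega(2^{h/5})$ forward queries. In particular, it requires $\Omega(2^{h/5})$ post-measurement queries.*

The proof is in Appendix C. The reversible cost in this separation has to grow, as the next result shows. It is proved in Appendix D.

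**Theorem 4 (Dimension independence).** *A decision task on $L$-outcome measurements that can be solved with $T$ reversible queries can be solved with $L^{O(T^2)}$ post-measurement queries.*

## VI. Coherent control of an uncharacterized detector

Theorem 1 requires no tomography. The only operations it adds on $d$-dimensional registers are preparations of $\sigma$ and controlled swaps.

As one application, suppose that $M$ has no eigenvalue within $\gamma$ of a threshold $\lambda$. Repeated measurement reveals on which side of $\lambda$ the system lies, but it also dephases different eigenspaces on the same side. Singular value transformation implements the ideal projective measurement with $O(1/\gamma)$ reversible queries at constant error [2]. For constant $p$, an unknown fuzzy detector therefore performs this sharp measurement with $O(\gamma^{-4})$ uses, preserving coherence on each side.

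Theorem 1 can also be applied to several devices, one at a time. If the effects $M_0^W$ and $M_1^W$ were supplied as two separate two-outcome devices, the hidden leaf task would have polynomial cost. The hardness arises when they share one device.

## VII. Discussion

Our results separate two features that appear together in Ref. [7]: collapse and inverse access. With two outcomes, the collapse can be removed and the inverse recovered, both at polynomial cost. With three outcomes, the inverse remains exponentially expensive even when there is no collapse.

The closest earlier simulation result is that of Lin and Lin [9]. They use interaction-free measurement to obtain a quadratic overhead for Boolean oracles. In our terms, these are sharp measurements in a known basis with a built-in control. Theorem 1 removes these restrictions, and Theorem 2 shows that the optimal exponent then changes from two to four.

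The closest separation is that of Arihara *et al.* [6], who obtain $O(1)$ versus $\Omega(\sqrt d)$ queries for general channels. Theorem 4 shows that such a separation is impossible for Lüders measurements with a fixed number of outcomes. Theorem 3 therefore needs a different mechanism.

Several of our tools have precedents. Routing a system through one of many uses of a device in superposition is the idea of error filtration [10, 11]. There it suppresses errors in a nearly unitary operation by postselection. Here the classical record turns it into a deterministic coherent measurement. Random-walk correction appears in quantum rewinding [12], and concealment within square-root fluctuations is familiar from covert communication [13]. Appendix C follows the recording method of Zhandry [14] and of Ma and Huang [15]. Du *et al.* [16] use a bosonic record model for hidden oracles. We also use the hybrid argument of Bennett *et al.* [17].

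Some questions remain open. We have not shown that the dependence on $\varepsilon$ in Theorem 1 is optimal. The best exponent in Corollary 1 lies between two, as bias estimation shows, and six. Our simulations use the positivity of the measurement operators, and we make no claim for devices with additional unknown back-action.

## Appendix A: Simulating reversible queries

For $z\ge0$, we have $\sqrt z\ge1+(z-1)/2-(z-1)^2/2$. Hence a binomial variable $n$ with parameters $m$ and $q>0$ satisfies

$$1-\frac1{2mq}\le\mathbb E\sqrt{\frac n{mq}}\le1. \tag{A1}$$

**Lemma 1 (Removing the collapse).** *Suppose that two registers hold eigenvectors of $M$ with unknown eigenvalues $x$ and $y$. Let $q_1=(x+y)/2$ and $q_0=1-q_1$, and assume $q=\min(q_0,q_1)>0$. With $2m$ post-measurement queries, one can implement a forward query to error $10/(mq)$, leaving both registers unchanged.*

*Proof.* A *selector* is a qubit in state $|+\rangle$ that controls which decoy is swapped into the device and then swapped back. Outcome $i$ leaves the decoys unchanged and leaves the selector in the unnormalized state $w_i$, where

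$$w_1=\tfrac1{\sqrt2}(\sqrt x,\sqrt y),\qquad w_0=\tfrac1{\sqrt2}(\sqrt{1-x},\sqrt{1-y}).$$

Note that $\|w_i\|^2=q_i$.

*Calibration.* Perform $m$ such queries and measure each selector. Let $u_i$ be the vector of square roots of the empirical joint frequencies of the two selector values with outcome $i$. Equation (A1) gives $\mathbb E\|u_i-w_i\|^2\le2/m$.

Let $\hat u_i=u_i/\|u_i\|$, or $|+\rangle$ if $u_i=0$. Put $c_i=\langle w_i|\hat u_i\rangle/\sqrt{q_i}\in[0,1]$. The squared distance from $w_i$ to the line through $\hat u_i$ is $q_i(1-c_i^2)$, and it is at most $\|u_i-w_i\|^2$. Therefore

$$\mathbb E(1-c_i)\le\frac2{mq_i}. \tag{A2}$$

*Hiding.* Take $m$ fresh selectors and a clock. Prepare the clock in $|0\rangle$ if the control is off, and in $m^{-1/2}\sum_{\ell=1}^m|\ell\rangle$ if it is on. In query $\ell$, route the system into the device if the clock reads $\ell$. Otherwise, use selector $\ell$. After observing the outcome $s_\ell$, rotate selector $\ell$ from $|+\rangle$ to $\hat u_{s_\ell}$, conditioned on the clock reading $\ell$.

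Fix the record $s$, and let $P(s)=\prod_\ell q_{s_\ell}$. Consider the component in which the selectors are in the state $\bigotimes_\ell w_{s_\ell}/\sqrt{q_{s_\ell}}$. With the control off, this component is $\sqrt{P(s)}\,|0\rangle|\psi\rangle$. With the control on, it is

$$\sqrt{P(s)}\sum_{\ell=1}^m\frac{c_{s_\ell}}{\sqrt{mq_{s_\ell}}}\,|\ell\rangle\otimes K_{s_\ell}|\psi\rangle .$$

Let $n_i$ count the occurrences of $i$ in $s$. The vectors $n_i^{-1/2}\sum_{\ell:s_\ell=i}|\ell\rangle$ with $n_i>0$ are known and orthonormal. With the control on, map them to the outcome states $|i\rangle$. With the control off, map the clock state $|0\rangle$ to outcome $|0\rangle$. Extend this map to an isometry, using an extra register that stays in a fixed state on the listed vectors. Discard that register, the selectors and all classical data.

*Error.* Let $\Lambda$ be the resulting channel and $V_c$ the ideal controlled isometry. Let $\omega$ comprise the calibration data and $s$. Give it the product probability $P(\omega)$, with $s$ distributed according to $P(s)$.

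Among the Kraus operators of $\Lambda$ are $\sqrt{P(\omega)}\,J_\omega V_c$. Here $J_\omega$ is diagonal. It equals $1$ when the control is off, and $c_i\sqrt{n_i/(mq_i)}$ when the control is on and the outcome is $i$. By Eqs. (A1) and (A2), the entries of $\bar J=\mathbb EJ_\omega$ lie in $[1-\eta,1]$ for some $\eta\le\min\{1,5/(2mq)\}$.

Write $\operatorname{Ad}_X(\rho)=X\rho X^\dagger$. Since

$$\mathbb E\operatorname{Ad}_{J_\omega V_c}-\operatorname{Ad}_{\bar JV_c}=\mathbb E\operatorname{Ad}_{(J_\omega-\bar J)V_c},$$

the map $\Lambda-\operatorname{Ad}_{\bar JV_c}$ is completely positive. Its diamond norm is therefore $\|\mathbb I-V_c^\dagger\bar J^2V_c\|\le2\eta$. Also, $\|\operatorname{Ad}_{\bar JV_c}-\operatorname{Ad}_{V_c}\|_\diamond\le2\eta$. The total error is at most $4\eta$. ∎

**Proof of Theorem 1.** *Decoys.* Measure $O(p^{-1}\log(2/\varepsilon))$ copies of $\sigma$. Keep the first post-measurement state with outcome $1$ and the first with outcome $0$. Both exist except with probability $\varepsilon/8$.

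The net action of every later step on these two registers is block diagonal in a fixed eigenbasis of $M$, and the registers are eventually discarded. We may thus assume that they are measured in this basis at the start.

Let $\mu$ be the spectral distribution of $M$ in $\sigma$. The first decoy's eigenvalue has law $x\,\mu(dx)/\operatorname{Tr}(\sigma M)$, so $\mathbb E[1/x]\le1/p$. Likewise, $\mathbb E[1/(1-y)]\le1/p$. Since $q_1\ge x/2$ and $q_0\ge(1-y)/2$,

$$\mathbb E[1/q]\le4/p. \tag{A3}$$

*Random walk.* Suppose first that forward queries are exact. By Eq. (2), one step applies controlled $G$ or controlled $G^{-1}$, each with probability $1/2$, independently of the input. With the control off, it acts as the identity. For each query of the circuit, repeat the step until the net exponent is the required $+1$ or $-1$.

The total number $\tau$ of steps is distributed as the time at which a simple random walk $(S_k)$ first reaches $T$. The reflection principle gives

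$$\Pr(\tau>k)=\Pr(-T\le S_k<T)\le T/\sqrt k .$$

Abort after $n$ steps. The abort probability is at most $T/\sqrt n$, and the expected number of executed steps is at most $3T\sqrt n$.

*Total error.* Fix the decoy eigenvalues. Replace the exact forward queries by those of Lemma 1, from the last to the first. When step $k$ is replaced, all earlier steps are still exact. This replacement changes the channel by at most $10/(mq)$ times the probability that the exact protocol executes step $k$. Summing over $k$ and averaging with Eq. (A3), the total error is at most

$$\frac\varepsilon4+\frac{2T}{\sqrt n}+\frac{120\,T\sqrt n}{mp}.$$

Choose $n=\lceil(8T/\varepsilon)^2\rceil$ and $m=\lceil240\,T\sqrt n/(p\varepsilon)\rceil$. The error is at most $\varepsilon$, and $2mn=O(T^4/(p\varepsilon^4))$. ∎

**Proof of Corollary 1.** Let $P_M$ be the output distribution of the reversible protocol run with $U_M$. For $b\in\{0,1\}$, let $\sigma_b$ be the average state of the system register just before the $T$ queries when $M=b\,\mathbb I$. These states are known. Put $\sigma=(\sigma_0+\sigma_1)/2$ and $a=\operatorname{Tr}(\sigma M)$.

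For $0\le\theta\le\pi/2$, we have $|e^{i\theta}-1|^2\le2\sin^2\theta$. Hence $\|(G^{\pm1}-\mathbb I)\phi\|^2\le2\langle\phi|M|\phi\rangle$ for every $\phi$. Purify the protocol and replace its queries one at a time. Cauchy–Schwarz gives

$$d_{\rm TV}(P_M,P_0)\le T\sqrt{2\operatorname{Tr}(\sigma_0M)}\le2T\sqrt a .$$

The same argument with $\pi/2-\Theta$ gives $d_{\rm TV}(P_M,P_{\mathbb I})\le2T\sqrt{1-a}$.

Set $p=\varepsilon^2/(64T^2)$. By a Chernoff bound, $O(p^{-1}\log(2/\varepsilon))$ measurements of $\sigma$ identify a true statement among

$$a\le4p,\qquad a\ge1-4p,\qquad p\le a\le1-p,$$

except with probability $\varepsilon/2$. In the first two cases, sample the known distribution $P_0$ or $P_{\mathbb I}$. In the third, apply Theorem 1 with error $\varepsilon/2$. ∎

## Appendix B: Proof of the quartic lower bound

Let $\varepsilon=10^{-4}$. We may assume $2N/\sqrt{d-1}\le0.06$, since otherwise the claim holds. Purify the protocol, so that each query writes a copy of its outcome $s_k$ into a record register that is never touched again. Let $\Psi(M,j)$ be the final vector on input $|j\rangle$.

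**A hidden eigenvalue.** Run the protocol with $M=p\,\mathbb I$ on input $|0\rangle$. Some basis vector $|j\rangle$ with $j\ne0$ has total query probability at most $N/(d-1)$. Define

$$M^x=p\,\mathbb I+(x-p)|j\rangle\langle j| .$$

Replacing the queries one at a time gives, for every $x\in[0,1]$,

$$\|\Psi(M^x,0)-\Psi(p\mathbb I,0)\|\le2N/\sqrt{d-1}\le0.06. \tag{B1}$$

Now apply the correctness assumption to the input $(|0\rangle|0\rangle+|j\rangle|1\rangle)/\sqrt2$, whose second factor is a reference qubit. The output has fidelity at least $1-\varepsilon$ with the ideal pure state. Thus there is a unit vector $\gamma_x$ on the discarded registers such that

$$\|\Psi(M^x,0)-e^{-itp}|0\rangle\gamma_x\|\le2\sqrt\varepsilon,\qquad\|\Psi(M^x,j)-e^{-itx}|j\rangle\gamma_x\|\le2\sqrt\varepsilon .$$

Put $\gamma=e^{itp}\langle0|_{\rm out}\Psi(p\mathbb I,0)$ and $\Psi_x=\Psi(M^x,j)$. The first inequality and Eq. (B1) give $\|\gamma_x-\gamma\|\le0.08$. Therefore

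$$\|\Psi_x-e^{-itx}|j\rangle\gamma\|\le0.1, \tag{B2}$$

where $\gamma$ does not depend on $x$.

Take $x=3/4$ and $x'=3/4+\pi/t$. Their phases are opposite, so $\|\Psi_x-\Psi_{x'}\|\ge1.8$.

**Stopping at a large count.** Let $S_k=\sum_{\ell\le k}(s_\ell-p)$ and $b=10\sqrt{Np}$. Let $\tau$ be the first $k\ge1$ with $S_k\ge b$, and let $\Pi$ project onto the records with $\tau\le N$.

Under $p\,\mathbb I$, the outcomes are independent Bernoulli variables, whatever the protocol does. Kolmogorov's inequality gives $\Pr(\tau\le N)\le1/100$. Hence $\|\Pi\gamma\|\le0.1$, and Eq. (B2) implies $\|\Pi\Psi_z\|\le0.2$ for $z\in\{x,x'\}$.

Modify both runs so that every query after time $\tau$ is answered by $p\,\mathbb I$. Call the final vectors $\Psi_z^\circ$. They agree with $\Psi_z$ outside the range of $\Pi$, so $\|\Psi_z^\circ-\Psi_z\|\le0.4$. It follows that $\|\Psi^\circ_x-\Psi^\circ_{x'}\|\ge1$, or equivalently

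$$1-\operatorname{Re}\langle\Psi_x^\circ|\Psi_{x'}^\circ\rangle\ge\tfrac12. \tag{B3}$$

**Few queries reach the system.** Let $\psi_{z,k}$ be the state of the modified run just before query $k$. Let $\Pi_k$ project onto the event that $\tau\ge k$ and the query register holds $|j\rangle$. Put $n_z=\sum_k\|\Pi_k\psi_{z,k}\|^2$. Summing the expected increments gives

$$(z-p)\,n_z=\mathbb E\,S_{\min(\tau,N)}\le b+1 .$$

Since $z-p\ge1/4$, we obtain $n_z\le4(b+1)$.

Write $x=\sin^2\theta$ and $x'=\sin^2\theta'$. The two isometries used in query $k$ satisfy

$$O_x^\dagger O_{x'}=\mathbb I-\bigl(1-\cos(\theta-\theta')\bigr)\Pi_k .$$

For $t\ge30$, we have $|\theta-\theta'|\le1.5\pi/t$, so $1-\cos(\theta-\theta')\le12/t^2$. All other operations preserve the inner product of the two runs. Equation (B3) and Cauchy–Schwarz now yield

$$\frac12\le\frac{12}{t^2}\sqrt{n_xn_{x'}}\le\frac{48(b+1)}{t^2}.$$

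Thus $b\ge t^2/96-1\ge t^2/110$, and $N\ge t^4/(1100^2p)$. ∎

## Appendix C: Lower bound for the hidden leaf task

Let $Q=\mathbb I-|e\rangle\langle e|$ on $\mathcal T$, let $r=\dim Q\mathcal T=2^{h+2}-4$, and put $D=2^h$. Take

$$\mathbb C^d=\mathbb C|0\rangle\oplus(\mathbb C^D\otimes Q\mathcal T).$$

Choose independent Haar unitaries $U_1,\dots,U_D$ on $Q\mathcal T$. Define $We=|0\rangle$ and

$$Wg=D^{-1/2}\sum_{a=1}^D|a\rangle\otimes U_ag\qquad(g\perp e).$$

In this appendix, $K_i$ and $V$ refer to the unmarked measurement on $\mathcal T$. With $|u\rangle=3^{-1/2}\sum_i|i\rangle$, the device's isometry is

$$V^W=|u\rangle\otimes\mathbb I+WEW^\dagger,\qquad E=V-|u\rangle\otimes\mathbb I,\qquad\|E\|\le2. \tag{C1}$$

Define $\Phi(X)=\sum_iK_iXK_i$ and $\Gamma(X)=Q\Phi(QXQ)Q$. Both maps are completely positive, trace non-increasing, and self-adjoint for the trace inner product. For $1\le N<D$, set

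$$\Sigma=|e\rangle\langle e|+\Sigma',\qquad\Sigma'=\sum_{n=0}^{N-1}\Gamma^n\bigl(Q\Phi(|e\rangle\langle e|)Q\bigr).$$

Then $\Sigma\ge0$ and $\operatorname{Tr}\Sigma\le2N$. The operator $\Sigma$ does not depend on the protocol.

**Lemma 2 (Hidden states cannot be steered).** *Consider a purified protocol with $N$ forward queries to the unmarked device. Let $\psi$ be its state just before any query. For every $0\le\Delta\le\mathbb I$ on $\mathcal T$,*

$$\bigl(\mathbb E_W\|\Delta^{1/2}W^\dagger\psi\|^2\bigr)^{1/2}\le\sqrt{12N^2\operatorname{Tr}(\Delta\Sigma)}+10\sqrt{N^3/D}.$$

*Proof.* Regard the state as a vector-valued element of $L^2(\mathrm U(r)^D)$, on which $W$ acts by multiplication. Identity operators on the workspace are omitted.

*Step 1: a record of the hidden states.* By Schur orthogonality, the functions

$$\prod_{a\in S}\sqrt r\,(U_a)_{f_ag_a},\qquad S\subseteq\{1,\dots,D\},$$

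are orthonormal. Let $\mathcal F$ be their span, with orthogonal projector $P_{\mathcal F}$. We call $|S|$ the particle number. For a basis function $\chi$ with $|S|<D$, define $\widehat W(e\otimes\chi)=|0\rangle\otimes\chi$ and

$$\widehat W(g\otimes\chi)=(D-|S|)^{-1/2}\sum_{a\notin S}|a\rangle\otimes(U_ag)\chi\qquad(g\perp e).$$

This is an isometry, because the index $a$ and the new basis function determine $g$ and $\chi$.

The terms of $W(g\otimes\chi)$ with $a\in S$ are homogeneous of degree two in $U_a$, so they are orthogonal to $\mathcal F$. Thus $P_{\mathcal F}W=\widehat WZ$ on $\mathcal T\otimes\mathcal F$, where $Z$ equals $1$ on $e$ and $\sqrt{1-|S|/D}$ on $Q\mathcal T$. For a unit vector $\xi$ with at most $N$ particles,

$$\|(W-\widehat W)\xi\|^2=2\langle\xi|\mathbb I-Z|\xi\rangle\le2N/D. \tag{C2}$$

Next let $\phi\in\mathbb C^d\otimes\mathcal F$ be a unit vector with at most $N$ particles. Let $\phi_a$ be its component with index $a$. Taking adjoints gives $P_{\mathcal F}W^\dagger\phi=Z\widehat W^\dagger\phi$. The remainder of $W^\dagger\phi$ is

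$$D^{-1/2}\sum_a(\mathbb I-P_{\mathcal F})U_a^\dagger\phi_a .$$

In the $a$th term, site $a$ is orthogonal to the span of the constants and matrix entries, while all other sites lie in that span. The terms are therefore orthogonal, and the remainder has norm at most $D^{-1/2}$. Consequently,

$$\|(W^\dagger-\widehat W^\dagger)\phi\|\le N/D+D^{-1/2}\le2\sqrt{N/D}. \tag{C3}$$

Replace $W$ by $\widehat W$ in Eq. (C1). This gives the isometry

$$\widehat V=|u\rangle\otimes(\mathbb I-\widehat W\widehat W^\dagger)+\widehat WV\widehat W^\dagger,$$

which adds at most one particle per query. By Eqs. (C2) and (C3), each replacement changes the state by at most $8\sqrt{N/D}$. If $\widehat\psi$ is the state corresponding to $\psi$ after all replacements, then in the $L^2$ norm

$$\|W^\dagger\psi-\widehat W^\dagger\widehat\psi\|\le10\sqrt{N^3/D}. \tag{C4}$$

*Step 2: a potential.* For a Hermitian operator $F=QFQ$, let $\mathsf N(F)$ act on $\mathcal F$ as the sum, over occupied sites $a$, of $F$ applied to the label $g_a$. The definition of $\widehat W$ gives

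$$\mathsf N(F)\widehat W=\widehat W\bigl(F+\mathsf N(F)\bigr).$$

In particular, $\mathsf N(F)$ commutes with $\widehat W\widehat W^\dagger$. It follows that

$$\widehat V^\dagger\mathsf N(F)\widehat V=\mathsf N(F)+\widehat W\bigl(\Phi(F)-F\bigr)\widehat W^\dagger, \tag{C5}$$

$$\widehat WF\widehat W^\dagger\le\mathsf N(F)\qquad\text{if }F\ge0. \tag{C6}$$

Define the increasing sequence

$$F_k=\sum_{n=0}^k(1+1/N)^n\,\Gamma^n(Q\Delta Q).$$

For $k<N$, self-adjointness gives $\langle e|\Phi(F_k)|e\rangle\le3\operatorname{Tr}(\Delta\Sigma')$. Every positive operator $X$ satisfies

$$X\le(1+1/N)\,QXQ+(1+N)\langle e|X|e\rangle\,|e\rangle\langle e| .$$

Hence $\Phi(F_k)\le F_{k+1}+\kappa\mathbb I$, where $\kappa=6N\operatorname{Tr}(\Delta\Sigma')$. Use Eq. (C5), and then Eq. (C6) for $F_{k+1}-F_k\ge0$, to obtain

$$\widehat V^\dagger\mathsf N(F_k)\widehat V\le\mathsf N(F_{k+1})+\kappa\mathbb I .$$

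The same bound holds with the control off, because $F_k\le F_{k+1}$. The protocol's own operations commute with every $\mathsf N(F)$, and the initial state has no particles. Iterating backwards through the queries gives $\langle\widehat\psi|\mathsf N(F_0)|\widehat\psi\rangle\le N\kappa$.

Finally, $\Delta\le2F_0+2\langle e|\Delta|e\rangle|e\rangle\langle e|$. Equation (C6) yields

$$\|\Delta^{1/2}\widehat W^\dagger\widehat\psi\|^2\le2N\kappa+2\langle e|\Delta|e\rangle\le12N^2\operatorname{Tr}(\Delta\Sigma).$$

Together with Eq. (C4), this proves the lemma. ∎

**Proof of Theorem 3.** The upper bound was shown in Section V. For the lower bound, let $K_i^v$ be the measurement operators on $\mathcal T$ when $v$ is marked, and put

$$\Delta_v=\sum_i(K_i^v-K_i)^2 .$$

Only $i=1,2$ contribute. For these, the identity $K'(K'-K)+(K'-K)K=K'^2-K^2$ gives

$$K_i^v-K_i=\pm\frac1{12}\int_0^\infty e^{-sK_i^v}|v\rangle\langle v|e^{-sK_i}\,ds .$$

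All measurement operators are at least $\mathbb I/\sqrt6$, and the leaves are orthonormal. Minkowski's inequality therefore gives, for every unit vector $\phi$,

$$\Bigl(\sum_v\|(K_i^v-K_i)\phi\|^2\Bigr)^{1/2}\le\frac1{12}\int_0^\infty e^{-2s/\sqrt6}\,ds=\frac{\sqrt6}{24}.$$

Thus $\sum_v\Delta_v\le\mathbb I$.

Let $N=\lfloor2^{h/5}/5\rfloor$. We may assume $N\ge1$. Some leaf $v$ satisfies $\operatorname{Tr}(\Delta_v\Sigma)\le2N/2^h$, and this choice is independent of the protocol.

On a state $\psi$, a marked and an unmarked query differ in norm by at most $\|\Delta_v^{1/2}W^\dagger\psi\|$. Replace the queries one at a time and apply Lemma 2. The expected distance between the two final vectors is at most

$$N\Bigl(\sqrt{24N^3/2^h}+10\sqrt{N^3/2^h}\Bigr)\le15N^{5/2}2^{-h/2}<\tfrac13 .$$

Success probability $2/3$ in both cases would require distance at least $1/3$ for every $W$. Hence $N$ queries do not suffice. ∎

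## Appendix D: Dimension independence for any number of outcomes

**Proof of Theorem 4.** Run the reversible protocol with the valid unitary

$$U=V\langle\perp|+|\!\perp\rangle V^\dagger+\mathbb I-|\!\perp\rangle\langle\perp|\otimes\mathbb I-VV^\dagger .$$

Its controlled version is a sum of $O(L^2)$ terms. Each is a product of known contractions and at most two measurement operators. The acceptance probability is therefore a sum of $L^{O(T)}$ amplitudes of the form

$$\alpha=\langle0|C_kK_{i_k}C_{k-1}\cdots K_{i_1}C_0|0\rangle,\qquad k\le4T,$$

where the $C_j$ are known contractions. It suffices to estimate each amplitude to a suitable error $\delta=L^{-O(T)}$.

Let $\phi_0=|0\rangle$ and $\phi_j=K_{i_j}C_{j-1}\phi_{j-1}$. Postselection prepares the state proportional to $\phi_j$ with $j$ queries and success probability $\|\phi_j\|^2$. Likewise, $|\alpha|^2$ is the success probability of an experiment with $k$ queries, so it can be estimated directly.

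To find the phase, consider

$$\beta=\langle\phi_0|C_k|\phi_k\rangle\prod_{j=1}^k\langle\phi_j|C_{j-1}|\phi_{j-1}\rangle .$$

This is the expectation, in $\phi_0\otimes\cdots\otimes\phi_k$, of the contraction $C_0\otimes\cdots\otimes C_k$ followed by a cyclic shift. Attempt all the preparations. Output zero if any fails, and perform a Hadamard test otherwise. This gives bounded unbiased estimators of the real and imaginary parts of $\beta$, with $O(k^2)$ queries per sample.

The first factor of $\beta$ is $\alpha$. For each of the others, write $\chi=C_{j-1}\phi_{j-1}$. Since $0\le K_{i_j}\le\mathbb I$,

$$\langle\phi_j|C_{j-1}|\phi_{j-1}\rangle=\langle\chi|K_{i_j}|\chi\rangle\ge\|\phi_j\|^2\ge|\alpha|^2 .$$

Hence $\beta$ has the same phase as $\alpha$, and $|\beta|\ge|\alpha|^{2k+1}$.

First estimate $|\alpha|$ to error $\delta/4$. If the estimate is at most $3\delta/4$, output zero. Otherwise $|\alpha|\ge\delta/2$, and $(2/\delta)^{O(k)}$ samples of $\beta$ determine the phase accurately enough. Repeating to control the failure probability over all amplitudes gives a total of $L^{O(T^2)}$ queries. ∎
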